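# Quantized Order Estimation without External Excitation: A Threshold in the Noise Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact measurements, a fixed linear feedback can make ARX systems of different orders indistinguishable. This paper studies what happens when the controller and the estimator see the output only through a uniform, non-saturating quantizer. Suppose that the signals grow subexponentially, and that the noise is i.i.d. with an unknown positive density that satisfies a regularity condition and has tails lighter than every exponential. Then a single criterion gives strongly consistent estimates of the autoregressive order and coefficients, for every quantization step and every causal feedback law. It needs no excitation condition, no open-loop stability and no bound on the orders. Under a fixed nonconstant controller of finite order that keeps the signal power bounded, it also recovers the input order and coefficients. The tail condition cannot be dropped: for the class of densities comparable to $\exp(-|x|^\alpha)$, such an estimator exists if and only if $\alpha>1$. For Gaussian noise of known variance, a nontrivial autoregressive part and the same fixed controllers, a likelihood refinement converges at the rate $\sqrt{\log n/n}$.

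*Key words:* ARX systems; Quantized output; Order estimation; Closed-loop identifiability.

## 1 Introduction

Identification from quantized sensors has been an active subject since (Wang, Zhang, & Yin, 2003). Results for systems with inputs rely on some form of excitation. (Song, 2018) and (Liu, Wang, & Zhao, 2025) used i.i.d. Gaussian inputs. (Shi, Wang, Johansson, & Rojas, 2026) designed quantizers for systems with memory, driven by a stationary input independent of the noise. (Zhang, Zhao, & Guo, 2022) allowed feedback and reached the excitation condition $\log\lambda_{\max}=o(\lambda_{\min})$ of (Lai & Wei, 1982), for observed regressors and a known noise law. For a quantized Gaussian AR(1) process without input, (Rásonyi, 2016) proved that maximum likelihood is consistent.

The theory of order estimation was developed mostly for exact data (Akaike, 1969; Hannan & Quinn, 1979). (Chen & Guo, 1987) and (Guo, Chen, & Zhang, 1989) extended it to feedback systems whose regressors are sufficiently excited. (Krishnamurthy & Poor, 1996) estimated the order of a Gaussian autoregression from one-bit data. The starting point of this paper is (Jing, 2025), which gave a consistent order estimator for uniformly quantized ARX systems. That result assumes Gaussian noise, an i.i.d. input, a stable plant, persistent excitation, known order bounds and a small quantization step. Its penalty must lie in an interval that depends on the unknown system, and the verification of these conditions was left open.

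For exact data, excitation cannot be dispensed with, because a simple linear feedback destroys identifiability. It is classical that a nonlinear regulator can restore it (Gustavsson, Ljung, & Söderström, 1977). In particular, (Wang, Thornhill, & Huang, 2002) inserted a quantizer in the feedback path to generate an exciting signal. The quantization error can be used in this way only if the unquantized signal is also recorded. In our setting it is never recorded, and the recorded inputs and outputs may be exactly collinear.

We show that the order can be recovered all the same. When the noise has light tails, an unusually large residual reveals which end of its quantization cell the output occupies. This produces corners in the asymptotic shape of the log-probability of the next reading. The positions of the corners determine the autoregressive polynomial. The controller can translate the next output, but it cannot remove the corners.

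The contributions, relative to the works above, are as follows.

- For unknown regular noise with tails lighter than exponential, the autoregressive order and coefficients are estimated consistently under every quantized-output feedback with subexponentially growing signals (Theorem 3.1). No excitation is assumed.
- When the power is bounded, the input part is recovered under a condition on the input alone (Theorem 3.2). This condition holds for fixed nonconstant controllers of finite order without a reference signal. It also holds in the setting of (Jing, 2025), for every step.
- If the log-density has a derivative of bounded variation, as for Laplace, logistic and Student noise, a feedback law can make orders zero and one exactly indistinguishable when the noise law is unknown (Theorem 3.3). This yields the threshold $\alpha=1$.
- For Gaussian noise of known variance and the correct orders, maximum likelihood estimates the autoregressive coefficients with squared error $O(\log R_n/n)$ under every quantized-output feedback. Here $R_n$ is $n$ plus the signal energy (Theorem 3.4).

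Throughout, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive constants that may change from line to line. Section 2 gives the model. Section 3 contains the estimator and the results. Section 4 works through an example, and Section 5 concludes.

## 2 Model

Consider the ARX system
$$A_0(z)y_{t+1}=B_0(z)u_t+w_{t+1},\qquad t\ge0,\tag{1}$$
where $z$ is the backward shift and $y_t=u_t=0$ for $t\le0$. The unknown polynomials have the form
$$A(z)=1+a_1z+\dots+a_pz^p,\qquad B(z)=b_1+b_2z+\dots+b_qz^{q-1},$$
with unknown orders $p=p_0\ge0$ and $q=q_0\ge1$, and with $a_p\ne0$, $b_q\neq0$. We put $a_0=1$. The noise is i.i.d. with an unknown density $f$, which need not be symmetric or centered.

The data are the inputs and the readings
$$s_t=\varepsilon\lfloor y_t/\varepsilon+1/2\rfloor,$$
where the step $\varepsilon>0$ is known and arbitrary. Dividing all signals by $\varepsilon$ preserves $A_0$, $B_0$ and the assumptions below, so we take $\varepsilon=1$. The hidden error is $e_t=y_t-s_t\in[-1/2,1/2)$.

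The residual of a pair $(A,B)$ is
$$r_t=A(z)s_t-B(z)u_{t-1}.$$
For the true pair, $w_t=r_t+A_0(z)e_t$ when $t\ge1$. Finally, let
$$R_n=n+\sum_{t=1}^n(s_t^2+u_t^2).$$

## 3 Order estimation of quantized ARX systems under feedback

### 3.1 Assumptions

**Assumption 3.1.** There is a random element $\xi$, independent of $\{w_t\}$, such that $u_t$ is measurable with respect to $\mathcal F_t=\sigma(\xi,s_1,\dots,s_t)$.

**Assumption 3.2.** $\log R_n=o(n)$ a.s.

**Assumption 3.3.** There are a function $g_0$ with locally Lipschitz derivative and constants $C>0$, $\gamma\in[0,1)$ such that
$$|\log f+g_0|\le C,\qquad |g_0''|\le C(1+|g_0'|)^\gamma\ \text{ a.e.},\qquad \lim_{|x|\to\infty}\frac{g_0(x)}{|x|}=\infty .$$

**Assumption 3.4.** Almost surely, $R_n=O(n)$, and for every nonzero polynomial $P$ and every real $\beta$,
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\min\{1,|P(z)u_t-\beta|\}>0 .$$

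**Remark 3.1.** Assumption 3.1 covers open-loop, adaptive and randomized inputs, and the estimator does not need to know the feedback law. Assumption 3.2 allows an unstable $A_0$, provided that the loop prevents exponential growth. Assumption 3.3 holds for Gaussian laws, finite Gaussian mixtures, and densities comparable to $\exp(-|x|^\alpha)$ with $\alpha>1$. The density may be discontinuous, and $g_0,C,\gamma$ are unknown. Assumption 3.4 is used only to estimate $B_0$.

### 3.2 The estimation of $p_0$

We first describe the candidate models. For an integer $K\ge1$, put
$$\omega_K(v)=K(1+|v|)^{1-1/K}.$$
Let $\mathcal M_K$ be the set of triples $m=(A,B,g)$ such that:

- $p,q\le K$, all coefficients have modulus at most $K$, and $|a_p|,|b_q|\ge1/K$;
- $g'$ is locally Lipschitz, $|g(0)|,|g'(0)|\le K$, and $|g''|\le\omega_K(g')$ a.e.

For such $g$, the function $(1+|g'|)^{1/K}$ is 1-Lipschitz. Hence, for $|y-x|\le D$, the numbers $1+|g'(y)|$ and $1+|g'(x)|$ are comparable, and
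$$|g'(y)-g'(x)|+|g(y)-g(x)-(y-x)g'(x)|\le C_{K,D}\,\omega_K(g'(x)).\tag{2}$$

Say that models converge if their orders are eventually constant, their coefficients converge, and $g,g'$ converge locally uniformly. By the Arzelà–Ascoli theorem, $\mathcal M_K$ is compact. The sets $\mathcal M_K$ increase with $K$, and they contain $m_0=(A_0,B_0,g_0)$ for large $K$.

For real $v_0,\dots,v_p$, define
$$h_k=\sum_{j=1}^k a_{k-j}v_j\quad(h_0=0),\qquad \Phi_A(v)=\frac12\sum_{k=0}^p\big(|h_k+a_kv_0|-|h_k|\big).\tag{3}$$
For $x=(x_0,\dots,x_p)$, take $v_j=g'(x_j)$ and set
$$T_m(x)=-g(x_0)+\Phi_A(v),\qquad E_{m,K}(x)=\omega_K\Big(\max_{0\le j\le p}|v_j|\Big),$$
$$Q^-_{m,K}=\exp(T_m-E_{m,K}),\qquad Q^+_{m,K}=\exp\big(\min\{T_m+E_{m,K},\,K-|x_0|\}\big).\tag{4}$$
When these functions are applied to a longer vector, the extra coordinates are ignored.

Let $x_t^m(s)=(r_{t+1},r_t,\dots,r_{t+1-p})$ be the vector of residuals of $m$, with the integer $s$ substituted for $s_{t+1}$.

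**Lemma 3.1.** Under Assumptions 3.1 and 3.3, there is $K_0$ such that $m_0\in\mathcal M_{K_0}$ and, for all $t\ge p_0$ and $s\in\mathbb Z$,
$$Q^-_{m_0,K_0}(x_t^{m_0}(s))\le\mathbb P(s_{t+1}=s\mid\mathcal F_t)\le Q^+_{m_0,K_0}(x_t^{m_0}(s))\quad\text{a.s.}$$

*Proof:* See Appendix A.

The criterion checks these bounds against observed frequencies. A *test* $H$ is a finite system of linear inequalities, with rational coefficients, in $s$ and finitely many of the lagged variables $s_t,u_t,s_{t-1},u_{t-1},\dots$. Put $H_t(s)=1$ if the inequalities hold at time $t$, and $H_t(s)=0$ otherwise.

Let $|H|$ be the length of $H$ in a fixed prefix-free code that writes integers in self-delimiting binary. Then $\sum_He^{-|H|}\le1$. A test of bounded size, whose numerators and denominators have modulus at most $N$, has length $O(\log N)$.

For $m\in\mathcal M_K$, define
$$N_n(H)=\sum_{t=p}^{n-1}H_t(s_{t+1}),\qquad N_n^\pm(H)=\sum_{t=p}^{n-1}\sum_{s\in\mathbb Z}H_t(s)\,Q^\pm_{m,K}(x_t^m(s)),$$
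$$\sigma_n(m,K)=\sup_H\max\Big\{0,\ N_n(H)-2N_n^+(H)-|H|,\ \tfrac12N_n^-(H)-N_n(H)-|H|\Big\}.\tag{5}$$
Note that $\sigma_n(m,K)$ is nonincreasing in $K$. For $n\ge2$, the criterion and the estimator are
$$L_n(m,K)=\sigma_n(m,K)+K\log n,\qquad(\hat m_n,\hat K_n)\in\operatorname*{argmin}_{K\ge1,\ m\in\mathcal M_K}L_n(m,K).\tag{6}$$

The minimum is attained. Indeed, $N_n^+$ is continuous in $m$ and $N_n^-$ is lower semicontinuous by Fatou's lemma, so $\sigma_n(\cdot,K)$ is lower semicontinuous on a compact set. Our results hold for every choice of minimizer. Write $\hat A_n,\hat B_n,\hat p_n,\hat q_n$ for the polynomials and orders of $\hat m_n$.

**Remark 3.2.** The criterion borrows three general ideas: calibration of forecasts (Dawid, 1985), description-length penalties (Barron & Cover, 1991), and exhaustion of hypotheses by separated sets (Dembo & Peres, 1994). The ingredients specific to quantized ARX systems are Lemmas 3.1 and 3.3.

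**Lemma 3.2.** Under Assumptions 3.1 and 3.3, $\sup_n\sigma_n(m_0,K_0)<\infty$ a.s.

*Proof:* A Bernoulli variable $Y$ with mean $\pi$ satisfies $\mathbb Ee^{Y}\le e^{2\pi}$ and $\mathbb Ee^{-Y}\le e^{-\pi/2}$. By Lemma 3.1, for each $H$ the processes $\exp(N_n-2N_n^+)$ and $\exp(N_n^-/2-N_n)$ are therefore supermartingales starting at one. The maximal inequality for nonnegative supermartingales gives, for $x>0$,
$$\mathbb P\Big(\sup_n\sigma_n(m_0,K_0)>x\Big)\le2\sum_He^{-|H|-x}\le2e^{-x}.\qquad\square$$

The next lemma is deterministic. Write a point of $(\mathbb R^2)^{K+1}$ as $((x_0,\tilde x_0),\dots,(x_K,\tilde x_K))$. Let $\tau$ be the translation that adds one to both $x_0$ and $\tilde x_0$.

**Lemma 3.3.** Let $m=(A,B,g)$ and $\tilde m=(\tilde A,\tilde B,\tilde g)$ belong to $\mathcal M_K$, with $g'(\mathbb R)=\mathbb R$. Let $S\subset(\mathbb R^2)^{K+1}$ be nonempty and closed, and suppose that:

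1. $\tau S=S$;
2. the projection of $S$ on the pairs $0,\dots,K-1$ lies in the closure of its projection on the pairs $1,\dots,K$;
3. $|T_m(x)-T_{\tilde m}(\tilde x)|\le E_{m,K}(x)+E_{\tilde m,K}(\tilde x)+\log4$ on $S$.

Then $\tilde A=A$, and $\tilde x_0-x_0$ is constant on $S$.

*Proof:* See Appendix B.

Such a set $S$ arises from the data whenever two models both pass the tests.

**Lemma 3.4.** Under Assumptions 3.1–3.3, the following holds almost surely. Suppose that, along a subsequence, models $m_n\in\mathcal M_{K_0}$ converge to $\tilde m$ and satisfy $\sigma_n(m_n,K_0)=o(n)$. Then $\tilde A=A_0$. Moreover, there is a constant $\Delta$ such that, along a further subsequence,
$$\frac1n\sum_{t=1}^n\min\{1,|r_t(m_n)-r_t(m_0)-\Delta|\}\to0.\tag{7}$$

*Proof:* See Appendix C.

We can now prove the main result.

**Theorem 3.1.** Under Assumptions 3.1–3.3, almost surely $\hat p_n=p_0$ for all large $n$, and $\hat A_n\to A_0$.

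*Proof:* By (6) and Lemma 3.2,
$$\sigma_n(\hat m_n,\hat K_n)+\hat K_n\log n\le K_0\log n+O(1)\quad\text{a.s.}$$
Hence $\hat K_n\le K_0$ for all large $n$. For these $n$, we have $\hat m_n\in\mathcal M_{K_0}$ and
$$\sigma_n(\hat m_n,K_0)\le\sigma_n(\hat m_n,\hat K_n)=O(\log n).$$
By compactness, every subsequence of $\{\hat m_n\}$ has a convergent subsequence, and by Lemma 3.4 its limit has $\tilde A=A_0$. Leading coefficients in $\mathcal M_{K_0}$ have modulus at least $1/K_0$, so the order cannot drop in the limit. Thus $\hat p_n=p_0$ eventually and $\hat A_n\to A_0$ along that subsequence. Since the first subsequence was arbitrary, the theorem follows. $\square$

### 3.3 The estimation of $q_0$

Some condition on the input is needed here, since $u_t\equiv0$ says nothing about $B_0$.

**Theorem 3.2.** Under Assumptions 3.1, 3.3 and 3.4, almost surely $(\hat p_n,\hat q_n)=(p_0,q_0)$ for all large $n$, and $(\hat A_n,\hat B_n)\to(A_0,B_0)$.

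*Proof:* Assumption 3.4 implies Assumption 3.2. Take a subsequence along which $\hat m_n\to(A_0,\tilde B,\tilde g)$ and (7) holds. We have
$$r_t(\hat m_n)-r_t(m_0)=(\hat A_n-A_0)(z)s_t-(\hat B_n-B_0)(z)u_{t-1}.$$
Since $R_n=O(n)$, this differs from $(B_0-\tilde B)(z)u_{t-1}$ by terms whose mean square over $t\le n$ tends to zero. So (7) and Assumption 3.4 force $\tilde B=B_0$. The proof ends as for Theorem 3.1. $\square$

**Corollary 3.1.** Let Assumptions 3.1 and 3.3 hold, with $R_n=O(n)$ a.s. Then Assumption 3.4, and hence the conclusion of Theorem 3.2, holds in each of the following cases.

(a) The inputs $u_1,u_2,\dots$ are i.i.d. and nondegenerate.

(b) $D(z)u_t=\kappa(s_t,\dots,s_{t-d})$ for $t\ge1$, where $D$ is a polynomial with $D(0)=1$ and $\kappa:\mathbb Z^{d+1}\to\mathbb R$ is nonconstant.

*Proof:* In case (a), the empirical laws of input windows of every length converge a.s. to product laws. Under these laws $P(z)u_t$ is nondegenerate, which gives the claim.

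In case (b), we first show that every finite integer word occurs in $\{s_t\}$ with positive lower frequency, almost surely. Fix a word of length $l$. Suppose that at time $t$ the finitely many recent readings and inputs that enter the plant and the controller are bounded by $M$. Along the continuation given by the word, the inputs and the true residuals are then bounded too. Since $f$ is bounded below on compact sets, the word has conditional probability at least $c(M)>0$ given $\mathcal F_t$.

Because $R_n=O(n)$, for some random integer $M$ at least half of the times $t\le n$ qualify for all large $n$. The strong law for bounded martingale differences, applied to each residue class of $t$ modulo $l$, gives the positive lower frequency.

Now
$$D(z)\big(P(z)u_t-\beta\big)=P(z)\kappa(s_t,\dots,s_{t-d})-D(1)\beta$$
is a function of a finite word. Let $i$ be the smallest lag in $P$, and $j$ the smallest lag on which $\kappa$ really depends. The variable $s_{t-i-j}$ affects exactly one term on the right, so this function is nonconstant. It therefore takes some fixed nonzero value with positive lower frequency. At each such time, one of the last $\deg D+1$ values of $|P(z)u_t-\beta|$ exceeds a fixed positive constant. $\square$

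**Remark 3.3.** Case (a) contains the setting of (Jing, 2025), without its conditions on the step, the order bounds or the penalty. Case (b) contains every nonzero stabilizing linear controller of finite order. For such a controller $R_n=O(n)$, because $e_t$ acts on the loop as a bounded disturbance.

### 3.4 The role of the noise tails

**Theorem 3.3.** Let $f=e^{-g}$ be a density, with $g$ locally absolutely continuous and $g'$ of bounded variation on $\mathbb R$. There are $a_*>0$ and a feedback law
$$u_t=\lfloor s_t/2\rfloor+\zeta_t,\qquad\zeta_t=\zeta_t(s_1,\dots,s_t)\in[0,1],$$
with the following property. For each $0<|a|\le a_*$ there is a density $\tilde f$, with $f/2\le\tilde f\le2f$, such that the systems
$$y_{t+1}+ay_t=(1+2a)u_t+w_{t+1},\quad w_t\sim f,\tag{8}$$
$$y_{t+1}=u_t+w_{t+1},\quad w_t\sim\tilde f,\tag{9}$$
generate the same law of $\{(s_t,u_t)\}$. If $f$ has finite variance, both loops satisfy $R_n=O(n)$ a.s.

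The proof writes the past into the digits of the input, a device known from decentralized control (Sandell & Athans, 1974).

*Proof:* Let $\chi_t\in\{0,1\}$ be the parity of $s_t$, and put $k_{t+1}=s_{t+1}-\lfloor s_t/2\rfloor$. System (8) reads
$$y_{t+1}=u_t+a\eta_t+w_{t+1},\qquad\eta_t=2u_t-y_t=2\zeta_t-\chi_t-e_t\in[-3/2,5/2].$$
Both loops have the form $y_{t+1}=y_t/2+w_{t+1}+O(1)$, which gives the last assertion. Take $|a|\le1/3$, and let $W$ denote the Wasserstein-1 distance.

*Step 1: the update of the hidden error.* For a law $\varpi$ on $[-1,2]$, let $\Pi(k,\varpi)$ be the law on $[-1/2,1/2]$ with density proportional to $\int f(k+e-x)\,d\varpi(x)$. If $\varpi$ is the law of $\zeta_t+a\eta_t$ given $\mathcal F_t$, then $\Pi(k_{t+1},\varpi)$ is the law of $e_{t+1}$ given $\mathcal F_{t+1}$.

Let $d_k$ be $2^{-|k|}$ plus the oscillation of $g'$ on $[k-3,k+3]$. Then $\sum_kd_k<\infty$. We claim that, for a constant $C_0$ depending only on $f$,
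$$W(\Pi(k,\varpi),\Pi(k,\varpi'))\le C_0d_kW(\varpi,\varpi'),\tag{10}$$
$$W(\Pi(k,\varpi),\Pi(l,\varpi'))\le C_0(d_k+\dots+d_l)\qquad(k<l).\tag{11}$$

To see this, write $f(k+e-x)=f(k-x)\exp(-eg'(k))\psi(e,x)$. The function $\log\psi$ is bounded by $d_k$ in modulus and is $d_k$-Lipschitz in $x$. The density of $\Pi(k,\varpi)$ is proportional to
$$\exp(-eg'(k))\int\psi(e,x)\,d\varpi^*(x),$$
where $\varpi^*$ is $\varpi$ reweighted by $f(k-x)/f(k)$ and normalized.

Since $g'$ is bounded, this weight is Lipschitz and bounded above and below, uniformly in $k$. So $\varpi\mapsto\varpi^*$ is uniformly Lipschitz in $W$, and (10) follows. Also, $\Pi(k,\varpi)$ is within $Cd_k$ of the law with density proportional to $\exp(-eg'(k))$. Together with $|g'(k)-g'(l)|\le d_k+\dots+d_l$, this gives (11).

*Step 2: the feedback law.* Put $D=15\sum_kd_k$. For $\chi=0$, fill $[1/5,2/5]$ with adjacent intervals of lengths $3d_k/D$, in increasing order of $k\in\mathbb Z$. For $\chi=1$, fill $[3/5,4/5]$ in the same way. Let $\iota_{k,\chi}$ be the increasing affine map of $[0,1]$ onto the middle third of the interval with label $(k,\chi)$. Its slope is $d_k/D$. Define
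$$\zeta_0=0,\qquad\zeta_{t+1}=\iota_{k_{t+1},\chi_{t+1}}(\zeta_t).$$

Let $V$ be the set of points obtained from $0$ by finitely many of these maps. Each point of $V$ has a unique representation, because the maps are injective and their ranges are disjoint and avoid $0$.

Let $\mu_0$ and $\mu_1$ be the point mass at zero. For $\zeta=\iota_{k,\chi}(\zeta^-)\in V$, let $\mu_\zeta$ be the law of $2\zeta-\chi-e$, where $e\sim\Pi(k,\varpi)$ and $\varpi$ is the law of $\zeta^-+a\eta$ with $\eta\sim\mu_{\zeta^-}$. By induction, $\mu_{\zeta_t}$ is the law of $\eta_t$ given $\mathcal F_t$ in system (8).

Put $\Lambda=20+2C_0D$, and suppose $|a|\le1/\Lambda$. We claim that
$$W(\mu_\zeta,\mu_{\zeta'})\le\Lambda|\zeta-\zeta'|\qquad\text{on }V\cup\{1\}.$$
Use induction on the length of the representations. For $\zeta\ne\zeta'$ there are three cases.

- One point is $0$ or $1$, or their last labels have different $\chi$. Then $|\zeta-\zeta'|\ge1/5$, while $W\le4$.
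- Their last labels are $(k,\chi)$ and $(l,\chi)$ with $k<l$. Then $|\zeta-\zeta'|\ge(d_k+\dots+d_l)/D$, and (11) gives $W\le(2+C_0D)|\zeta-\zeta'|$.
- Their last labels agree. Then (10) and the induction hypothesis give
$$W\le2|\zeta-\zeta'|+C_0d_k(1+|a|\Lambda)|\zeta^--\zeta'^-|\le(2+2C_0D)|\zeta-\zeta'|.$$

This proves the claim. Extend $\mu$ to the closure of $V\cup\{1\}$ by continuity, across the gaps by linear interpolation of measures, and to $\mathbb R$ with period one. The extension is still $\Lambda$-Lipschitz.

*Step 3: the second noise law.* Let $F$ be the distribution function of $f$, and set
$$\tilde F(x)=\int F(x-a\eta)\,d\mu_{1/2-x}(\eta).$$
This function tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Also,
$$\tilde F(x')-\tilde F(x)=\int\big[F(x'-a\eta)-F(x-a\eta)\big]d\mu_{1/2-x'}+\int F(x-a\eta)\,d(\mu_{1/2-x'}-\mu_{1/2-x}).$$
Since $g'$ is bounded, $f(x-a\eta)=f(x)(1+O(|a|))$ uniformly. The last integral is at most $C|a|f(x)\Lambda|x'-x|$ in modulus. Thus $\tilde F$ is locally Lipschitz, with derivative $f(x)(1+O(|a|))$ a.e., uniformly in $x$. For small $a_*$, it is a distribution function whose density satisfies $f/2\le\tilde f\le2f$.

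In system (8), periodicity of $\mu$ gives
$$\mathbb P(k_{t+1}\le k\mid\mathcal F_t)=\int F(k+\tfrac12-\zeta_t-a\eta)\,d\mu_{\zeta_t}(\eta)=\tilde F(k+\tfrac12-\zeta_t).$$
The right side is the corresponding probability in system (9). Hence the two data laws coincide. $\square$

**Corollary 3.2.** Fix any step and any $\alpha>0$. Let $\mathcal D_\alpha$ be the class of densities for which $\log f(x)+|x|^\alpha$ is bounded. An estimator of $p_0$ that is strongly consistent for all systems (1), all $f\in\mathcal D_\alpha$ and all inputs satisfying Assumptions 3.1–3.2 exists if and only if $\alpha>1$. For $\alpha\le1$, even consistency in probability is impossible.

*Proof:* Up to an additive constant and rescaling by the step, take $g(x)=(1+x^2)^{\alpha/2}$ for $\alpha\le2$, and $g(x)=|x|^\alpha$ for $\alpha>2$. If $\alpha>1$, this function verifies Assumption 3.3, and Theorem 3.1 applies. If $\alpha\le1$, then $g'$ has bounded variation. Theorem 3.3 gives two admissible systems, with $p_0=1$ and $p_0=0$, that have the same data law. $\square$

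### 3.5 The convergence rate under Gaussian noise

In this subsection Assumption 3.1 holds, $p=p_0\ge1$, $q=q_0$, and $f$ is the $N(0,\sigma_w^2)$ density with $\sigma_w$ known. For a coefficient vector $\theta\in\mathbb R^{p+q}$ with polynomials $(A,B)$, the log-likelihood is
$$\ell_n(\theta)=\log\int_{[-1/2,1/2]^n}\prod_{t=1}^nf\big(r_t(\theta)+A(z)e_t\big)\,de .$$

Fix a closed ball $\Theta$ containing the true vector $\theta_0$. For $\theta\in\Theta$, let $\delta(\theta)$ be the Euclidean distance between the autoregressive parts of $\theta$ and $\theta_0$. Put
$$\Delta_t=r_t(\theta)-r_t(\theta_0),\qquad Z_t=\delta(\theta)+|\Delta_{t+1}|,\qquad L=2p+1.$$
Note that $Z_t$ is $\mathcal F_t$-measurable. Let $\pi_t$ and $\tilde\pi_t$ be the laws of $(e_{t-p+1},\dots,e_t)$ given $\mathcal F_t$, under $\theta_0$ and $\theta$ respectively. Let $\vartheta_t$ be the oscillation of $\log(d\tilde\pi_t/d\pi_t)$.

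**Lemma 3.5.** (a) There is a constant $C_1$ such that, almost surely, for all large $n$ and all $\theta\in\Theta$,
$$\sum_{t<n}\vartheta_t^2\le C_1\sum_{t<n}Z_t^2 .$$

(b) For every $M$ there is $c_M>0$ with the following property. For every $\theta\in\Theta$, every $t$ and every past, some continuation $(s_{t+1},\dots,s_{t+j})$ with $j\le L$ has conditional probability at least $c_M$ under $\theta_0$, and has a conditional log-likelihood ratio of modulus at least $MZ_t-\vartheta_t$.

*Proof:* See Appendix D.

**Theorem 3.4.** In the setting of this subsection, almost surely every bounded sequence $\theta_n$ with $\ell_n(\theta_n)\ge\ell_n(\theta_0)$ for large $n$ satisfies
$$n\,\delta(\theta_n)^2+\sum_{t=1}^n\big(r_t(\theta_n)-r_t(\theta_0)\big)^2=O(\log R_n).\tag{12}$$
Suppose that Assumption 3.4 also holds. Let $\theta_n$ maximize the likelihood of orders $(\hat p_n,\hat q_n)$ over the closed unit ball around the coefficients of $\hat m_n$. Then $\|\theta_n-\theta_0\|=O(\sqrt{\log n/n})$ a.s.

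*Proof:* Fix $\theta\in\Theta$ and $n$. For $0\le t<n$, let $P_t$ and $\tilde P_t$ be the conditional laws of $(s_{t+1},\dots,s_{\min(t+L,n)})$ given $\mathcal F_t$, under $\theta_0$ and $\theta$. Put
$$I_t=-\log\sum\sqrt{P_t\tilde P_t}\ \ge0 .$$
Coarsening the observation cannot increase $I_t$. So Lemma 3.5(b) gives
$$I_t\ge c_M'\min\{1,(MZ_t-\vartheta_t)_+^2\}\qquad(t\le n-L).\tag{13}$$

Under either parameter, the probability that its next residual equals $r$ is at most $Ce^{-cr^2}$. Hence $I_t\ge c\Delta_{t+1}^2-C$ for all $t<n$. As $\delta$ is bounded on $\Theta$, we get $I_t\ge cZ_t^2$ whenever $Z_t$ exceeds a fixed constant.

Choose $M>1$ with $(M-1)^2\ge2C_1$. By Lemma 3.5(a), the times with $\vartheta_t>(M-1)Z_t$ contribute at most half of $\sum_{t<n}Z_t^2$. At every other time $t\le n-L$, (13) and the preceding bound give $I_t\ge cZ_t^2$. Among the last $L$ times, only those with bounded $Z_t$ are not covered. Therefore, for all large $n$ and uniformly on $\Theta$,
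$$\sum_{t<n}I_t\ge c\sum_{t<n}Z_t^2-C.\tag{14}$$

For each residue class $i$ modulo $L$, conditioning successively on blocks gives
$$\mathbb E\exp\Big(\tfrac12[\ell_n(\theta)-\ell_n(\theta_0)]+\sum_{t<n,\ t\equiv i}I_t\Big)\le1 .$$
By convexity, the same holds with $L^{-1}\sum_{t<n}I_t$ in place of the sum. Apply Markov's inequality and the Borel–Cantelli lemma over all $n$, all $N$, and the $O(N^{p+q})$ points of $\Theta\cap N^{-1}\mathbb Z^{p+q}$. With (14), we obtain almost surely, for large $n$ and all these points,
$$c\sum_{t<n}Z_t^2\le\ell_n(\theta_0)-\ell_n(\theta)+C\log(nN).$$

Both $\ell_n$ and $\sum_{t<n}Z_t^2$ are $O(R_n)$-Lipschitz on $\Theta$. Take $N=\lceil R_n\rceil$ and a grid point nearest to $\theta_n$. This proves (12) for sequences in $\Theta$. Countably many balls cover all bounded sequences.

Under Assumption 3.4, Theorem 3.2 shows that the orders are eventually correct and that the unit ball eventually contains $\theta_0$. So (12) applies, with $R_n=O(n)$. It gives $\delta(\theta_n)^2=O(\log n/n)$, and then
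$$\sum_{t<n}\big((B_n-B_0)(z)u_t\big)^2=O(\log n),$$
where $B_n$ is the input polynomial of $\theta_n$.

The Gram matrix of $(u_t,\dots,u_{t-q+1})$ has smallest eigenvalue at least $cn$ for large $n$, with a random $c>0$. Otherwise a limit of unit eigenvectors would violate Assumption 3.4 with $\beta=0$. This gives the stated rate. $\square$

## 4 Example

The following example is analytical. Let $w_t\sim N(0,1)$ and consider the systems
$$y_{t+1}+ay_t=(1+2a)u_t+w_{t+1},\qquad|a|<1/2 .$$
Here $p_0=0$ if $a=0$, and $p_0=1$ otherwise.

With an exact sensor and $u_t=y_t/2$, the loop is $y_{t+1}=y_t/2+w_{t+1}$ for every $a$. No method can determine the order.

With a quantized sensor and $u_t=s_t/2$, the residual is $r_{t+1}=s_{t+1}-s_t/2$ for every $a$. The regressors $s_t$ and $u_t$ are collinear. So the excitation conditions of (Lai & Wei, 1982) and (Jing, 2025) fail for the recorded data, and the sum of squared residuals does not depend on $a$.

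However, the calculation in Appendix A shows that the log-probability of the next reading is
$$-\tfrac12r_{t+1}^2+\tfrac12\big(|r_{t+1}|+|r_t+ar_{t+1}|-|r_t|\big)+O\big(\log(2+|r_t|+|r_{t+1}|)\big).$$
For $a\ne0$, the leading terms have a corner at $r_{t+1}=-r_t/a$. This corner moves with the previous residual, so a change of noise density cannot imitate it. By Corollary 3.1, the estimator (6) recovers both orders and all coefficients. For $a\neq0$, Theorem 3.4 gives the rate $\sqrt{\log n/n}$.

## 5 Conclusion

For regular noise with tails lighter than exponential and subexponentially growing signals, the autoregressive order of a uniformly quantized ARX system can be estimated consistently under every quantized-output feedback law. No excitation is needed, and the noise law may be unknown. Within the classes $\mathcal D_\alpha$, this is possible exactly when $\alpha>1$.

The results are asymptotic. We give no efficient algorithm for (6) and no rate for unknown noise. The proofs use rare large residuals, so they require a non-saturating quantizer, and the constant obtained in Theorem 3.4 can be very large. Natural next questions are the construction of recursive estimators and the choice of the step that gives the most information in closed loop.

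## A Proof of Lemma 3.1

Drop the subscript $0$ from the true model, and fix $K_1\ge2$ with $m_0\in\mathcal M_{K_1}$. Given $\xi$, the inputs are functions of the readings. So $(s_i,e_i)_{1\le i\le t}$ has density $\prod_{i\le t}f(r_i+A(z)e_i)$ with respect to counting and Lebesgue measure. Hence
$$\mathbb P(s_{t+1}=s\mid\mathcal F_t)=\frac{\int\prod_{i=1}^{t+1}f(r_i+A(z)e_i)\,de}{\int\prod_{i=1}^{t}f(r_i+A(z)e_i)\,de},\tag{A.1}$$
where each variable ranges over $[-1/2,1/2]$.

Put $x=x_t^{m_0}(s)$ and $v_j=g'(x_j)$. For each $i>t-p$, replace the $i$th factor in the numerator and the denominator by
$$\exp\big(-g(r_i)-g'(r_i)A(z)e_i\big).$$
Since $A(z)e_i$ is bounded, (2) and Assumption 3.3 show that this changes the logarithm of (A.1) by $O(\omega_{K_1}(\max_j|v_j|))$.

After the replacement, the integral over $e_1,\dots,e_{t-p}$ separates from the rest and cancels. The variable $e_{t+1-k}$ enters the exponent with coefficient $-(h_k+a_kv_0)$ in the numerator, for $0\le k\le p$. It enters with coefficient $-h_k$ in the denominator, for $1\le k\le p$. The ratio is therefore
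$$\exp(-g(x_0))\prod_{k=0}^p\frac{U(h_k+a_kv_0)}{U(h_k)},\qquad U(h)=\frac{\sinh(h/2)}{h/2},\quad U(0)=1.$$
Since $\log U(h)=|h|/2+O(\log(2+|h|))$, we obtain
$$\big|\log\mathbb P(s_{t+1}=s\mid\mathcal F_t)-T_{m_0}(x)\big|\le C\,\omega_{K_1}\big(\max_j|v_j|\big),$$
with a deterministic $C$. The right side is at most $E_{m_0,K}(x)$ for large $K$.

Finally, $s_{t+1}=s$ implies $|w_{t+1}-x_0|\le\frac12\sum_k|a_k|$. The noise $w_{t+1}$ is independent of $\mathcal F_t$, and $f(w)\le Ce^{-|w|}$. So the probability is at most $e^{K-|x_0|}$ for large $K$. $\square$

## B Proof of Lemma 3.3

Write $\omega=\omega_K$, $\rho=\frac12\sum_{k\ge0}|a_k|$ and $\tilde\rho=\frac12\sum_{k\ge0}|\tilde a_k|$.

*Step 1: the difference $\tilde x_0-x_0$ is constant.* Fix a point of $S$ whose pair $0$ is $(x^*,x^*+\Delta)$. The constants in this step may depend on the point. Along its $\tau$-orbit the other pairs are fixed, so $\Phi_A=\rho|v_0|+O(1)$, and similarly for $\tilde A$.

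Put $\Omega(x)=\omega(g'(x))+\omega(\tilde g'(x))$. Condition 3 and (2) give
$$\tilde g(x+\Delta)-g(x)=\tilde\rho|\tilde g'(x)|-\rho|g'(x)|+O(\Omega(x)),\qquad x\in x^*+\mathbb Z.\tag{B.1}$$
Subtract (B.1) at $x$ from (B.1) at $x+1$. By (2), the result is $\tilde g'(x)-g'(x)=O(\Omega(x))$. Another use of (2) extends this to all real $x$. Since $\omega$ is sublinear, it follows that $|\tilde g'|\le C(1+|g'|)$, and hence
$$\tilde g'(x)=g'(x)+O(\omega(g'(x))),\qquad x\in\mathbb R.\tag{B.2}$$
The derivative of the left side of (B.1) is thus $O(\omega(g'(x)))$. So (B.1) extends to
$$\tilde g(x+\Delta)-g(x)=(\tilde\rho-\rho)|g'(x)|+O(\omega(g'(x))),\qquad x\in\mathbb R.\tag{B.3}$$

If another point of $S$ has difference $\Delta'$, subtracting the two versions of (B.3) gives $(\Delta-\Delta')g'(x)=O(\omega(g'(x)))$. As $g'$ is unbounded, $\Delta=\Delta'$.

*Step 2: every pattern of residuals occurs.* The projection of $S$ on the pairs $1,\dots,K$ is closed. Indeed, by condition 1 we may normalize any point of $S$ so that $x_0\in[0,1]$, and Step 1 then confines its pair $0$ to a compact set.

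By condition 2, the pairs $0,\dots,K-1$ of any point of $S$ are therefore the pairs $1,\dots,K$ of another point of $S$. By condition 1, the coordinate $x_0$ of the new point can be placed within distance one of any prescribed number. Repeating this shows that, for any reals $x_0^*,\dots,x_K^*$, some point of $S$ has $|x_j-x_j^*|\le1$ and $\tilde x_j=x_j+\Delta$ for all $j$.

Fix $v\in\mathbb R^{K+1}$ and let $N\to\infty$. Choose $x_j^*$ with $g'(x_j^*)=Nv_j$. By (2) and (B.2), both $g'(x_j)$ and $\tilde g'(\tilde x_j)$ equal $Nv_j+o(N)$. By (B.3),
$$\tilde g(\tilde x_0)-g(x_0)=N(\tilde\rho-\rho)|v_0|+o(N).$$
The functions $\Phi_A$ and $\Phi_{\tilde A}$ are Lipschitz and positively homogeneous. Dividing condition 3 by $N$ therefore yields
$$\Phi_A(v)-\rho|v_0|=\Phi_{\tilde A}(v)-\tilde\rho|v_0|\qquad\text{for all }v.\tag{B.4}$$

*Step 3: the corners determine the polynomial.* Identity (B.4) is symmetric in the two polynomials, so assume $p=\deg A\ge\deg\tilde A$. If $p=0$ there is nothing to prove. Otherwise, pad $\tilde A$ with zeros up to index $p$, which does not change $\Phi_{\tilde A}$.

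As a function of $v_0\ne0$, the left side of (B.4) has corners exactly at the nonzero points $-h_k/a_k$ with $a_k\ne0$. These corners cannot cancel, because each term of $\Phi_A$ is convex in $v_0$. The same holds for the right side.

Keep $v_1,\dots,v_{p-1}$ in a bounded open set and let $v_p$ be large. Then $h_k$ and $\tilde h_k$ stay bounded for $k<p$, while
$$h_p=v_p+a_1v_{p-1}+\dots+a_{p-1}v_1$$
is large. The corner at $-h_p/a_p$ can be matched only by the term $k=p$ on the right. Thus $\tilde a_p\ne0$, and $h_p/a_p=\tilde h_p/\tilde a_p$ on an open set. The coefficient of $v_p$ gives $a_p=\tilde a_p$, and the other coefficients give $A=\tilde A$. $\square$

## C Proof of Lemma 3.4

Put $K=K_0$, and fix a sample path on which Assumption 3.2 and Lemma 3.2 hold. Let $X_t\in(\mathbb R^2)^{K+1}$ have $j$th pair $(r_{t+1-j}(m_0),r_{t+1-j}(m_n))$. Substituting $s_{t+1}+i$ for $s_{t+1}$ turns $X_t$ into $\tau^iX_t$. Define the measures
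$$\nu_n=\frac1n\sum_{t=K}^{n-1}\delta_{X_t},\qquad\lambda_n=\sum_{i\in\mathbb Z}\tau^i\nu_n .$$

*Step 1: boxes are approximated by short tests.* Let $J$ and $J'$ be fixed closed boxes, possibly unbounded, such that $J'$ contains all points within some positive distance of $J$. Each coordinate of $X_t$ is a linear form in the data with bounded coefficients, and the coefficient of $s_{t+1}$ is $0$ or $1$. Round the other coefficients to multiples of $1/\lceil R_n\rceil$. This changes $\tau^iX_t$ by $O(R_n^{-1/2})$, uniformly in $i$ and $t<n$.

Consequently, for large $n$ there is a test of length $O(\log R_n)=o(n)$ whose value lies between $1_J$ and $1_{J'}$ at all these points. By (5), for each of the models $m=m_0$ and $m=m_n$,
$$\nu_n(J)\le2\int_{J'}Q^+_{m,K}\,d\lambda_n+o(1),\qquad\int_JQ^-_{m,K}\,d\lambda_n\le2\nu_n(J')+o(1).\tag{C.1}$$
Here each model is evaluated on its own residuals. The times $t<K$ are absorbed in the $o(1)$ terms, because $\sum_sQ^+$ is bounded by (4).

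*Step 2: passage to a limit.* Apply the first inequality of (C.1) to half-spaces, and use $Q^+\le e^{K-|x_0|}$. For either model, the fraction of residuals of modulus at least $D$ is at most $Ce^{-D}+o(1)$. Hence $\{\nu_n\}$ is tight.

Along a further subsequence, $\nu_n$ converges weakly to a probability measure $\nu$. For continuous $\phi$ with compact support, $\sum_i\phi\circ\tau^i$ is bounded and continuous. So $\lambda_n$ converges vaguely to the locally finite measure $\lambda=\sum_i\tau^i\nu$. Let $S$ be the support of $\lambda$. It is nonempty and closed, and $\tau S=S$.

*Step 3: the conditions of Lemma 3.3.* Let $J$ be a closed cube centered at a point of $S$, with $\lambda(\partial J)=0$. Since $\nu\le\lambda$, also $\nu(\partial J)=0$. The functions $Q^\pm_{m_n,K}$ converge locally uniformly to $Q^\pm_{\tilde m,K}$. Let $n\to\infty$ in (C.1), and then shrink $J'$ to $J$. For $m=m_0$ and $m=\tilde m$, this gives
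$$\tfrac12\inf_JQ^-_{m,K}\le\frac{\nu(J)}{\lambda(J)}\le2\sup_JQ^+_{m,K}.$$
In particular $\nu(J)>0$, so $S$ is also the support of $\nu$. Shrinking $J$ gives $Q^-_{m_0,K}\le4Q^+_{\tilde m,K}$ and $Q^-_{\tilde m,K}\le4Q^+_{m_0,K}$ on $S$. These inequalities imply condition 3.

The pairs $0,\dots,K-1$ of $X_t$ are the pairs $1,\dots,K$ of $X_{t+1}$. So the two corresponding marginals of $\nu$ coincide, which gives condition 2. Finally, $g_0'$ is continuous, and it is unbounded in both directions by Assumption 3.3. Thus $g_0'(\mathbb R)=\mathbb R$.

Lemma 3.3 now gives $\tilde A=A_0$ and $\tilde x_0-x_0=\Delta$ on $S$. Weak convergence of $\nu_n$ gives (7). $\square$

## D Proof of Lemma 3.5

Write $A$ and $\tilde A$ for the autoregressive polynomials of $\theta_0$ and $\theta$. Put $r_t=r_t(\theta_0)$ and $\delta=\delta(\theta)$. Constants depend only on $\Theta$, $\theta_0$ and $\sigma_w$.

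**Part (a).** We use the following form of the contraction theorem of (Birkhoff, 1957); see (Le Gland & Oudjane, 2004) for its use in filtering. Suppose that a positive kernel equals $k_1(x)k_2(y)k_3(x,y)$ with $|\log k_3|\le\beta$. Then integration against it contracts the oscillation of the log-density ratio of two measures by the factor $\tanh\beta$.

For $t\ge p$, the law $\pi_t$ is obtained from $\pi_{t-p}$, up to normalization, through the kernel
$$\prod_{i=t-p+1}^tf(r_i+A(z)e_i).$$
The factor coupling the old and new errors is the exponential of a bounded bilinear form, which does not involve the data. So the contraction factor is some fixed $\gamma_1<1$.

Replacing $\theta_0$ by $\theta$ changes the logarithm of the $i$th factor by a function whose oscillation in $e$ is at most $C(\delta(1+|r_i|)+|\Delta_i|)$. Hence
$$\vartheta_t\le\gamma_1\vartheta_{t-p}+C\sum_{i=t-p+1}^t\big(\delta(1+|r_i|)+|\Delta_i|\big).$$
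This also holds for $t<p$, if terms with nonpositive indices are omitted. By Young's convolution inequality,
$$\sum_{t<n}\vartheta_t^2\le C\sum_{i\le n}\big(\delta^2(1+r_i^2)+\Delta_i^2\big).$$
Since $|r_i|\le|w_i|+C$, the strong law of large numbers proves (a).

**Part (b).** Fix the past and $\xi$, and relabel time $t$ as $0$. Describe a continuation by its true residuals $r=(r_1,\dots,r_j)$. Given $r_1,\dots,r_{j-1}$, the residual $r_j$ ranges over a coset of $\mathbb Z$, and $\Delta=(\Delta_1,\dots,\Delta_j)$ does not depend on $r_j$.

Let $\Lambda(r)$ be the log-likelihood ratio computed with the initial law $\pi_t$ under both parameters. It differs from the actual ratio by at most $\vartheta_t$. Regard $A$ and $\tilde A$ as matrices acting on $(e_{1-p},\dots,e_j)$. Expanding the squares gives
$$\sigma_w^2\Lambda(r)=-\langle r,\Delta\rangle-\tfrac12\|\Delta\|^2+\Psi(r)+O(\delta+\|\Delta\|),\tag{D.1}$$
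where
$$\Psi(r)=\Gamma(\tilde A^\top r)-\Gamma(A^\top r),\qquad\Gamma(h)=\sigma_w^2\log\int\exp\Big(-\frac{\langle h,e\rangle+\|Ae\|^2/2}{\sigma_w^2}\Big)\,d\pi_t\,de_1\cdots de_j .$$
The function $\Gamma$ is Lipschitz. Since $\|Ae\|$ is bounded, the measure in this integral is comparable to a product measure. This gives
$$\partial_i\Gamma(h)=\tfrac12\operatorname{sgn}h_i+O(1/|h_i|)\qquad(i\ge1),\tag{D.2}$$
$$\Gamma(h)=\tfrac12\sum_{i\ge1}|h_i|+O\Big(\log(2+\|h\|)+\sum_{i\le0}|h_i|\Big).\tag{D.3}$$

Let $\mathcal V=\{v\in\mathbb R^L:v_1=\dots=v_p=0\}$, and let $\mathbf d$ be the last unit vector. On $\mathcal V$, the coordinates of $A^\top v$ and $\tilde A^\top v$ with index $i\le0$ vanish. Put
$$G(v)=\tfrac12\big(\|\tilde A^\top v\|_1-\|A^\top v\|_1\big),\qquad G_2(v)=G(v)-2G(v+\mathbf d)+G(v+2\mathbf d).$$

*Claim.* There are a finite set $\mathcal V_0\subset\mathcal V$, a constant $c>0$ and an integer $N_0$ with the following property. For each $\theta\in\Theta$, some $v\in\mathcal V_0$ satisfies
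$$|\Psi(r)-2\Psi(r+N\mathbf d)+\Psi(r+2N\mathbf d)|\ge cN\delta\tag{D.4}$$
whenever $N\ge N_0$ and $\|r-Nv\|_\infty\le1$.

*Small $\delta$.* Since $a_p\ne0$, the linear forms $(A^\top v)_i$, $1\le i\le L$, are nonzero on $\mathcal V$. The form
$$(A^\top v)_{p+1}=v_{p+1}+a_1v_{p+2}+\dots+a_pv_L$$
is the only one that contains both $v_{p+1}$ and $v_L$. Choose a point where this form vanishes and no other does, multiply it by a large number, and subtract $\mathbf d/2$.

For all $v$ near the resulting point, no form vanishes at $v$, $v+\mathbf d$ or $v+2\mathbf d$. The only change of sign is that of form $p+1$, between $v$ and $v+\mathbf d$. Choose a basis of $\mathcal V$ in this neighborhood.

For some $\delta_0>0$ and all $\delta\le\delta_0$, the signs at these finitely many points persist, with a uniform margin, along the segment from $A$ to $\tilde A$. Integrating $\nabla\Gamma$ along the segment and using (D.2), we find that the second difference in (D.4) equals $NG_2(v)+O(\delta)$. The sign pattern gives
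$$G_2(v)=\pm\sum_{k=1}^p(\tilde a_k-a_k)v_{p+1+k}.$$
This has modulus at least $c\delta$ for one of the basis vectors.

*Large $\delta$.* Let $\tilde A\ne A$. Then the form $(A^\top v)_{p+1}$ is not proportional to any form $(\tilde A^\top v)_i$ that contains $v_L$. So there is a point where the former vanishes and none of the latter does. At this point $G$ has a corner in the direction $\mathbf d$.

If $G_2$ vanished identically, homogeneity and continuity would make $G$ affine in that direction. Hence $G_2(v)\ne0$ for some $v$. By compactness, finitely many points $v$ give $\max_v|G_2(v)|\ge c$ on $\{\theta\in\Theta:\delta\ge\delta_0\}$. By (D.3), the second difference in (D.4) equals $NG_2(v)+O(\log N)$. Since $\delta$ is bounded on $\Theta$, the claim follows.

*Conclusion.* Let $N\ge N_0$ be an integer. Let $\Lambda^*$ be the maximum of $|\Lambda(r)|$ over continuations of length at most $L$ with
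$$\|r\|_\infty\le N\Big(3+\max_{v\in\mathcal V_0}\|v\|_\infty\Big).$$
On these continuations, $|\Psi|\le CN\delta$. Apply (D.1) to two continuations of length $j$ that differ only in the last residual, by $N$. This gives
$$N|\Delta_j|\le C(\Lambda^*+N\delta+\|\Delta\|).$$
Sum over the prefixes of any of these continuations. For large $N$, we get $\|\Delta\|\le C(\delta+\Lambda^*/N)$.

Now choose the residuals successively so that $\|r-Nv\|_\infty\le1$, with $v$ as in the claim. The first two terms on the right of (D.1) are affine in $r_L$, so they disappear in the second difference. Thus (D.4) gives $cN\delta\le C(\Lambda^*+\delta)$.

For large $N$ it follows that $Z_t=\delta+|\Delta_1|\le C\Lambda^*/N$, with $C$ independent of $N$. Fix such an $N\ge CM$. Then $\Lambda^*\ge MZ_t$. The continuation attaining $\Lambda^*$ has residuals bounded in terms of $M$, so its probability is at least some $c_M>0$. $\square$
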